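# Depth and Precision in Graph Tokenization: Walk Lower Bounds That Survive the Full Laplacian Spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

The depth a transformer needs for a graph task depends on how the graph is tokenized. Bechler-Speicher et al. (2026) showed that constant-depth transformers cannot detect closed walks of length $k$ from adjacency tokens unless $\mathsf{TC}^0=\mathsf{NC}^1$. They asked whether nonlinear transformers face a similar barrier in recovering random-walk tokens from Laplacian tokens. We strengthen their theorem and answer their question.

Closed-walk detection is $\mathsf{NL}$-hard even when the adjacency rows come with the full Laplacian eigendecomposition at logarithmic precision. Computing return probabilities to high accuracy is $\#\mathsf L$-hard at every polynomial token precision, even on graphs of bounded degree. In the other direction, Laplacian tokens yield all return probabilities to inverse-polynomial error in $O(\log\log n)$ layers, on every graph. If Savitch's recursion is depth-optimal for directed reachability, our bounds match: detection needs $\Theta(\log k)$ layers, and conversion to $p\ge\log^2 n$ bits needs $\Theta(\log\min\{k,p\})$.

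## 1 Introduction

A graph transformer sees its input through node tokens, such as adjacency rows, Laplacian eigenvector coordinates, or random-walk return probabilities. Since these are often combined in practice, it matters whether one of them can be recomputed cheaply from the other two.

Bechler-Speicher et al. [5] study such conversions. Their Theorem 1 separates random-walk tokens from adjacency tokens. Detecting a closed walk of length $k$ takes constant depth from the former and is $\mathsf{NC}^1$-hard from the latter. Two issues remain.

First, that theorem is stated as an $\Omega(\log k)$ bound, but its proof excludes only constant depth. It reduces from the word problem of $S_5$, which cannot give a logarithmic bound at polynomial width: multiplying blocks of $\log k$ letters by table lookup solves that problem in depth $O(\log k/\log\log k)$.

Second, the theorem does not cover Laplacian tokens. As observed in [5], a $d$-regular graph has return probabilities $\sum_i \mathbf u_i(v)^2(1-\lambda_i/d)^k$, which can be evaluated in constant depth. Whether nonlinear transformers need $\Omega(\log k)$ layers for the Laplacian-to-random-walk conversion is left open there.

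We address both issues. For the second, the answer depends on the required accuracy. Our contributions are:

1. **A stronger separation.** Closed-walk detection stays hard when adjacency and Laplacian tokens are supplied together. Excluding constant depth requires only $\mathsf{NL}\not\subseteq\mathsf{TC}^0$, which is weaker than the assumption of [5] and is also necessary. The optimality of Savitch's recursion gives the full bound $\Omega(\log k)$ (Theorem 1).
2. **A lower bound for spectral conversion.** Accurate return probabilities are as hard as iterated matrix multiplication, for every polynomial precision of the eigendecomposition (Theorem 2).
3. **A matching construction.** Laplacian tokens give $p\ge\log n$ bits of every return probability in $O(\log p)$ layers, for all polynomial walk lengths (Theorem 3).

## 2 Related Work

**Graph Tokenizations and Their Comparison.** The closest work is [5]. Black et al. [6] and Flora et al. [9] compare spectral and walk encodings by the graphs they distinguish, whereas we study the depth of computing one from another. Yehudai et al. [19] give depth–width trade-offs for adjacency rows. Theorem 2 uses the known fact that joining two twin nodes changes a single Laplacian eigenvalue ([17]; Lemma 1 of [5]).

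**Depth Lower Bounds for Transformers.** We use the simulation of transformers by threshold circuits [12, 7]. The $\mathsf{NL}$-hardness of reachability is a familiar obstacle in that literature. What is new here is that the hardness persists when the eigendecomposition is supplied. Sanford et al. [15] obtain logarithmic depth bounds at sublinear width from conjectures on massively parallel computation. Our bounds allow any polynomial width.

**Parallel Simulation of Random Walks.** Teng [18] simulates a walk in logarithmically many doubling rounds; see also [4]. Filling in a path by midpoints goes back to Lévy's construction of Brownian motion, and is used for walks on graphs in [13]. We apply doubling across the levels of that construction. We then reduce the error by the preconditioning idea of Ahmadinejad et al. [2].

## 3 Graph Tokenizations

### 3.1 Preliminaries

Input graphs are simple and undirected, with $n$ nodes, none isolated. We write $\mathbf L=\mathbf D-\mathbf A$ and $\mathbf P=\mathbf D^{-1}\mathbf A$. Logarithms are binary, $n$ is sufficiently large, and $N$ is the largest power of two not exceeding $n^{1/100}$. The parameters $k,p,q$ below are at most polynomial in $n$.

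A transformer has $L$ layers of softmax attention and two-layer ReLU MLPs, with residual connections, as in [5]. Its width, number of heads and arithmetic precision are at most polynomial in $n$, with floating-point arithmetic as in [7]. Weights may depend arbitrarily on $n$, so circuit classes are nonuniform. Our lower bounds allow any fixed positional encodings.

Unless stated otherwise, a *circuit* has polynomial size and unbounded fan-in AND, OR, NOT and majority gates. For matrices $M_1,\dots,M_\ell\in\{0,1\}^{N\times N}$, the problem $\mathrm{Count}(N,\ell)$ asks for $(M_1\cdots M_\ell)_{11}$, and $\mathrm{Reach}(N,\ell)$ asks whether this number is positive. For $\ell=N^{\Omega(1)}$ they are hard for $\#\mathsf L$ and $\mathsf{NL}$, respectively, under constant-depth reductions.

Our logarithmic lower bounds use the following assumption.

**Savitch hypothesis.** *There is $c>0$ such that, for all large $m$, every fan-in-two Boolean circuit for directed $s$–$t$ reachability on $m$ nodes has depth at least $c\log^2m$.*

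This is the long-standing conjecture that the recursion of [16] has optimal depth; see [14]. It is a theorem for monotone circuits [11]. It is not known to follow from $\mathsf{TC}^0\ne\mathsf{NC}^1$.

### 3.2 Tokenizations

**Adjacency Tokenization.** Node $v$ receives row $v$ of $\mathbf A$.

**Spectral Tokenization.** Take an orthonormal eigenbasis of $\mathbf L$ with $\lambda_1\le\dots\le\lambda_n$. Node $v$ receives
$$(\mathbf u_1(v),\dots,\mathbf u_n(v),\lambda_1,\dots,\lambda_n).$$
In a *$q$-bit Laplacian tokenization*, each number is rounded up or down to a multiple of $2^{-q}$. We always take $q\ge3\log n$. A model must be correct for every eigenbasis and rounding. Some such convention is needed, since an unrestricted rule for choosing signs could encode the answer.

**Random-Walk Tokenization.** Node $v$ receives $((\mathbf P^i)_{vv})_{i\le k}$. The task *$(k,p)$-conversion* is to output all these numbers with additive error at most $2^{-p}$. The task *$k$-closed-walk detection* is to decide whether $(\mathbf P^k)_{vv}>0$ for some $v$; our results also hold for its node-level version. Only odd $k$ is nontrivial.

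Our constructions read and write numbers longer than $O(\log n)$ bits as lists of binary digits. Our lower bounds hold whether numbers are passed as digits or as single coordinates.

## 4 Theoretical Results

We treat detection first, then accurate conversion, then approximate conversion. Complete proofs are in Appendix A.

### 4.1 The Hardness of Closed Walks Given the Spectrum

**Theorem 1 (Joint Lower Bound for $k$-Walks).** *Let $3\le k\le N$ be odd. If an $L$-layer transformer solves $k$-closed-walk detection from adjacency and $q$-bit Laplacian tokens together, then $\mathrm{Reach}(N,k-1)$ has circuits of depth*
$$O\big(L+\log(q/\log n)\big).$$
*Conversely, depth-$d$ circuits for $\mathrm{Reach}(n,k)$ give such a transformer with $O(d)$ layers. In particular:*

1. *For $q=O(\log n)$ and $k=n^{\Omega(1)}$, constant depth suffices if and only if $\mathsf{NL}\subseteq\mathsf{TC}^0$.*
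2. *Under the Savitch hypothesis, the optimal depth is $\Theta(\log k)$ whenever $k\to\infty$ and $q\le k^{o(1)}\log n$.*

*With adjacency tokens alone, the lower bounds in both items extend to odd $k\le n/2$.*

**Proof Intuition.** The reduction must produce an eigendecomposition without solving its own instance. We attach the instance to a large fixed graph that creates no short odd cycles. The eigenvalues that can respond to the input are then far apart compared with the perturbation the input causes. A short perturbation series therefore gives all the eigenvectors.

**Remark 1 (Some bound on $q$ is needed).** If $q\ge3k\log n$, detection has constant-depth circuits. Rounding $\sum_i\lambda_i^j\mathbf u_i\mathbf u_i^\top$ recovers $\mathbf L^j$ for every $j\le k$. This gives all distances up to $k$, since $\operatorname{dist}(u,v)$ is the least $j$ with $(\mathbf L^j)_{uv}\neq0$. For odd $k$, a closed $k$-walk at $v$ exists exactly when some edge $xy$ satisfies $\operatorname{dist}(v,x)=\operatorname{dist}(v,y)\le(k-1)/2$.

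### 4.2 The Hardness of Accurate Conversion

For the return probabilities themselves, more accurate eigenvectors do not remove the barrier.

**Theorem 2 (Spectral-to-Random-Walk Lower Bound).** *Let $q$ be polynomially bounded. If an $L$-layer transformer performs $(k,p)$-conversion from adjacency and $q$-bit Laplacian tokens together, then $\mathrm{Count}(N,\ell)$ has circuits of depth $O(L)$ for every*
$$1\le\ell\le\min\{k/4,\ p/\log n,\ N\}.$$
*If the transformer is only required to be correct on graphs of maximum degree at most $16$, the same holds with $k/\log n$ in place of $k/4$. In either case, for $k,p=n^{\Omega(1)}$, constant depth suffices if and only if every $\#\mathsf L$ function has $\mathsf{TC}^0$ circuits.*

**Proof Intuition.** We store the whole input in edges between twin nodes. Moving these edges only permutes a fixed eigenbasis, so the Laplacian tokens are trivial to write down. The edges do change degrees, and hence the probability of each walk. In the difference of two return probabilities, everything cancels except a known multiple of an entry of the matrix product.

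### 4.3 The Power of Laplacian Tokens at Bounded Accuracy

**Theorem 3 (Shallow Approximate Conversion).** *Let $k\ge2$ and $p\ge\log n$. There are $q_0=O(\log n)$ and a transformer with $O(\log\min\{k,p\})$ layers that performs $(k,p)$-conversion on all graphs from $q_0$-bit Laplacian tokens alone. It has polynomial width, uses $O(\log n)$-bit arithmetic, and needs no positional encodings. In particular, inverse-polynomial error requires only $O(\log\log n)$ layers.*

**Proof Intuition.** On an irregular graph the tokens need not diagonalize $\mathbf P$. They do diagonalize the lazy walk $I-\mathbf L/n$, whose trajectories become trajectories of $\mathbf P$ when idle steps are deleted. We sample a lazy trajectory by repeated bisection. Each position results from composing $O(\log n)$ maps on pairs of nodes, which takes depth $O(\log\log n)$. Each further round of Newton's iteration doubles the number of correct bits.

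**Corollary 4 (Optimal Conversion Depth).** *Assume the Savitch hypothesis, and let $k\ge2$, $p\ge\log^2n$ and $q\ge q_0$. The optimal depth of $(k,p)$-conversion from $q$-bit Laplacian tokens, with or without adjacency tokens, is $\Theta(\log\min\{k,p\})$.*

**Remark 2 (The role of the spectrum).** From adjacency tokens alone, $(k,3)$-conversion is already $\mathsf L$-hard for $k=n^{\Omega(1)}$. Take an instance of undirected $s$–$t$ connectivity on $m$ nodes, made bipartite by subdivision. Attach $10m^2$ leaves to each of $s,t$ and one leaf to every other node, and pad with a disjoint path.

At even times, the return probability at $s$ tends to $d_s$ divided by the number of edges in its component. This limit exceeds $0.9$ if $s,t$ are disconnected and is at most $0.55$ otherwise. The error is $o(1)$ after $m^4$ steps, because the spectral gap is at least $1/(\text{diameter}\cdot\text{volume})$ [8, Lemma 1.9].

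### 4.4 Conversions Between Tokenizations

The table summarizes the results. The hardness statements concern polynomial walk lengths, and the $\Theta$ bounds assume the Savitch hypothesis.

| Task | Tokens | Result |
|---|---|---|
| Detection | Adjacency and Laplacian, $q=O(\log n)$ | $\mathsf{NL}$-hard; depth $\Theta(\log k)$ |
| Detection | Laplacian, $q\ge3k\log n$ | Constant-depth circuits |
| Conversion, constant error | Adjacency | $\mathsf L$-hard |
| Conversion, error $n^{-O(1)}$ | Laplacian, $q=q_0$ | Depth $O(\log\log n)$ |
| Conversion, $p\ge\log^2n$ | Adjacency and Laplacian, $q\ge q_0$ | Depth $\Theta(\log\min\{k,p\})$; $\#\mathsf L$-hard for $p=n^{\Omega(1)}$ |

## 5 Conclusion

The separation between adjacency and random-walk tokens survives the addition of the full Laplacian spectrum. For conversion, spectral tokens let the depth depend on the requested accuracy in place of the walk length.

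Our reductions and constructions are unconditional. The resulting depth lower bounds are conditional, and the equivalences in Theorems 1 and 2 show that removing the assumptions would separate complexity classes. The results concern the combinatorial Laplacian used in the theory of [5]; for the normalized Laplacian, a direct spectral formula gives return probabilities on every graph.

Three questions remain. We do not know whether constant depth suffices at $p=O(\log n)$, whether Theorem 3 holds at near-linear width, or whether the spectral part of Theorem 1 extends to $k$ linear in $n$.

## Appendix A Proofs from Section 4

### A.1 Common Tools

We use the following facts about rational numbers of polynomial bit length. Sums and products of polynomially many such numbers, division and comparison have constant-depth circuits ([10]; [7, Theorem 2 and Lemma 5]). So do square roots to polynomially many bits [7, Lemma 12].

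In particular, a product of two matrices takes constant depth. The graph can also be recovered from its Laplacian tokens in constant depth: evaluating $\sum_i\lambda_i\mathbf u_i(u)\mathbf u_i(v)$ on rounded tokens gives the integer $\mathbf L_{uv}$ with error at most $n(2n+1)2^{-q}<1/2$.

**Lemma 5.** *(a) An $L$-layer transformer is simulated by a circuit of depth $O(L)$.*

*(b) Let $q=O(\log n)$. If a depth-$d$ circuit solves detection or conversion from $q$-bit Laplacian tokens, then so does a transformer with $O(d)$ layers, $O(\log n)$-bit arithmetic and no positional encodings.*

*Proof.* (a) A layer consists of constantly many parallel stages of floating-point sums, products, divisions, comparisons and exponentials. Each has constant-depth circuits [7, Lemmas 10–12].

(b) A token coordinate takes polynomially many values, so one MLP extracts its digits by piecewise-linear interpolation. For integers $z$,
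$$\mathbf 1[z\ge1]=\mathrm{ReLU}(z)-\mathrm{ReLU}(z-1).$$
Thus, with attention switched off, each node can evaluate a circuit on its own data, one level per layer, writing into fresh coordinates.

It remains to give every node all the tokens. Rows of the eigenvector matrix are orthonormal, so any two differ by at least $\sqrt{2/n}$ in some coordinate. The rounded tokens are therefore distinct, and we view them as distinct integers $z_v<2^{O(n\log n)}$. The product of their differences has $O(n^3\log n)$ prime factors. Hence one of the first $n^4$ primes gives them distinct residues.

Reserve a block of coordinates for each of these primes $\pi$ and each residue. For every $\pi$, node $v$ writes its digits and a flag $1$ into block $(\pi,z_v\bmod\pi)$, and it writes zeros elsewhere. A uniform attention head, scaled by $n$, sums these vectors with error below $1/4$. An MLP rounds the sums to integers.

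Each node now picks the first prime whose flag sums are all at most $1$, reads off all the tokens, and sorts them. The sorted list is a valid tokenization of a relabeling of the graph. The node evaluates the given circuit on this list and keeps its own output. ∎

Part (b) also applies when more token digits are supplied, since rounding a valid tokenization down to fewer digits leaves it valid.

**Lemma 6.** *Under the Savitch hypothesis, circuits for $\mathrm{Reach}(N,\ell)$ or $\mathrm{Count}(N,\ell)$ with $2\le\ell\le N$ have depth $\Omega(\log\ell)$.*

*Proof.* It suffices to treat Reach. Suppose it has depth $d$. Permuting the rows of $M_1$ and the columns of $M_\ell$ gives any entry of the product, so $N^2$ copies compute a Boolean $\ell$-th power. Apply this $\lceil\log N/\log\ell\rceil$ times to the adjacency matrix of a digraph with loops added. The result is its transitive closure.

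Every gate can be replaced by a fan-in-two circuit of depth $O(\log N)$. Reachability then has fan-in-two depth $O(d\log^2N/\log\ell)$, so $d=\Omega(\log\ell)$. ∎

### A.2 Proof of Theorem 1

**The instance.** Let $M_1,\dots,M_{k-1}$ be given. The graph $H$ has nodes $(i,u)$ for $0\le i<k$ and $u\in[N]$. Join $(i-1,u)$ to $(i,w)$ when $M_i(u,w)=1$, and add an edge from $(k-1,1)$ to $(0,1)$.

Every edge changes the first coordinate by $\pm1$ modulo $k$. An odd closed walk therefore has length at least $k$, and one of length exactly $k$ goes once around in a fixed direction. So $H$ has a closed $k$-walk exactly when $(M_1\cdots M_{k-1})_{11}>0$, and every such walk visits $(0,1)$.

**The scaffold.** Number the nodes of $H$ as $1,\dots,m$, where $m=Nk\le n^{1/50}$. Put $r=12m(m+1)+1$, and let $R$ be the largest perfect square with $m+rR\le n-2$. Then $r=O(n^{0.04})$ and $R=\Omega(n^{0.96})$.

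Add independent sets $B_1,\dots,B_r$ of size $R$, and join consecutive sets completely. Join each $v\in[m]$ to all of $B_j$ for every $j$ in
$$I_v=\{12mv+2i:1\le i\le5v\}.$$
Place the remaining nodes on a disjoint path. Call the resulting $n$-node graph $G$.

The scaffold $\bigcup_jB_j$ and the padding path are bipartite, so every closed $k$-walk in $G$ meets $H$. Different sets $I_v$ are more than $2m>k$ apart. Hence an excursion of the walk from $v$ into the scaffold returns to $v$. Its length is even, because all indices in $I_v$ are even.

Deleting the excursions leaves an odd closed walk in $H$, which has length at least $k$. There were therefore no excursions, and $G$ and $H$ have the same closed $k$-walks.

**The spectrum.** A vector supported on one $B_j$ with sum zero is an eigenvector of $\mathbf L$. Its eigenvalue is the common degree in $B_j$, namely $R$, $2R$ or $2R+1$. These eigenpairs, and those of the padding path, do not depend on the input. We hardwire orthonormal bases for them.

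The remaining invariant subspace has orthonormal basis $e_v$ for $v\in[m]$ and $\mathbf 1_{B_j}/\sqrt R$ for $j\in[r]$. In this basis $\mathbf L$ is the symmetric integer matrix
$$K=K_0+E,\qquad K_0=R\cdot\big(\operatorname{diag}(5,10,\dots,5m)\oplus\mathbf L_{\rm path}\big),$$
where $\mathbf L_{\rm path}$ is the Laplacian of the $r$-node path. The first block of $E$ is the Laplacian of $H$. Its other nonzero entries are $E_{vj}=E_{jv}=-\sqrt R$ and $E_{jj}=1$ for $j\in I_v$. Bounding absolute row sums gives
$$\|E\|\le7m\sqrt R\le7n^{0.52}.$$

The eigenvalues of $\mathbf L_{\rm path}$ are $2-2\cos(\pi j/r)$ for $0\le j<r$. Since $r\equiv1\pmod6$, the angles $\pi j/r$, $\pi/3$ and $\pi/2$ are distinct multiples of $\pi/(6r)$ in $[0,\pi]$. The corresponding values of $2-2\cos$ differ by at least $4\sin^2(\pi/(12r))\ge1/(9r^2)$. So the eigenvalues of $K_0$, together with $R$ and $2R$, are pairwise separated by at least
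$$g=R/(9r^2)=\Omega(n^{0.88}).$$

By Weyl's inequality, each eigenvalue $\kappa$ of $K_0$ has exactly one eigenvalue $\lambda$ of $K$ within distance $\|E\|$. The smallest eigenvalue of $K$ is $0$ and the others exceed $4$, while the padding eigenvalues lie in $[0,4]$. Consequently, one fixed ordering of all $n$ eigenpairs is nondecreasing for every input.

**Computing the eigenpairs of $K$.** Put $\Delta=n^{0.7}$, $\rho=n^{-0.1}$ and $J=\lceil50q/\log n\rceil$. We treat all $\kappa$ in parallel. Choose an integer $z$ with $\Delta\le z-\kappa\le\Delta+1$, and hardwire the rational matrix $Z=(zI-K_0)^{-1}$. Then $\|Z\|\le1/\Delta$ and $\|EZ\|\le\rho$. By the Neumann series,
$$Y=\sum_{j=0}^{J-1}Z(EZ)^j\qquad\text{satisfies}\qquad\|Y-(zI-K)^{-1}\|\le2\rho^J/\Delta .$$

Let $\Pi$ be the rank-one spectral projector of $K$ for $\lambda$. We have $0<z-\lambda\le2\Delta$, and every other eigenvalue of $K$ is at least $g/2$ from $z$. Hence
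$$(z-\lambda)(zI-K)^{-1}=\Pi+F,\qquad \Pi F=F\Pi=0,\qquad\|F\|\le4\Delta/g\le\rho .$$
Thus $(z-\lambda)Y$ is within $4\rho^J$ of the norm-one matrix $\Pi+F$. Since $(\Pi+F)^J=\Pi+F^J$,
$$\|(z-\lambda)^JY^J-\Pi\|\le(1+4\rho^J)^J-1+\rho^J=O(J\rho^J).$$
Dividing by the trace removes the unknown scalar. As $\rho^J\le2^{-5q}$ and $n,J\le2^q$,
$$\big\|Y^J/\operatorname{tr}(Y^J)-\Pi\big\|=O(nJ\rho^J)=O(2^{-3q}).$$

The matrix $Y^J$ is computed exactly by $O(\log J)$ rounds of matrix products, on numbers of polynomial length. Choose the index $i$ of the largest diagonal entry of $Y^J/\operatorname{tr}(Y^J)$. Then $\Pi_{ii}\ge1/(2n)$. The eigenvalue is $\operatorname{tr}(K\Pi)$, and a unit eigenvector is $\Pi e_i/\sqrt{\Pi_{ii}}$.

Substituting the approximation of $\Pi$ computes both with error $O(n^22^{-3q})<2^{-q-2}$. Return to node coordinates by dividing the scaffold coordinates by $\sqrt R$, and round to the nearest multiple of $2^{-q}$. This gives a valid $q$-bit tokenization of $G$ in depth $O(\log J)$.

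**Conclusion.** Every adjacency entry of $G$ is a constant or an input bit. Feeding both tokenizations to the circuit of Lemma 5(a) solves $\mathrm{Reach}(N,k-1)$ in depth $O(L+\log(q/\log n))$.

For the converse, recover $\mathbf A$ from the Laplacian tokens, test each diagonal entry of $\mathbf A^k$ with a circuit for $\mathrm{Reach}(n,k)$, and apply Lemma 5(b). Item 1 follows because Reach lies in $\mathsf{NL}$ and is $\mathsf{NL}$-hard at polynomial length. Item 2 follows from Lemma 6 and the balanced product tree of depth $O(\log k)$.

With adjacency tokens alone, no scaffold is needed. Use $\ell=\min\{k-1,N\}$ matrices, and join $(\ell,1)$ to $(0,1)$ by a new path of length $k-\ell$. Closed $k$-walks behave exactly as in $H$ above. For $k\le n/2$ this graph has at most $n-2$ nodes, and we pad it with a disjoint path. ∎

### A.3 Proof of Theorem 2

Let $\Gamma$ be a fixed multigraph with layers $0,\dots,h$ and edges only between consecutive layers. Suppose every node in layer $i$ has degree $\gamma_i\ge1$, and put $\gamma=\max_i\gamma_i$. Fix $s$ in layer $0$ and $t$ in layer $h$, and let $b\ge1$ be the number of length-$h$ paths between them. For edge labels $x_e\in\{\pm1\}$, define
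$$S(x)=\sum_{\substack{s\text{–}t\text{ paths}\\ e_1,\dots,e_h}}x_{e_1}\cdots x_{e_h}.$$

We build a simple graph $G_x$ from *sites*, each consisting of two twin nodes.

- Each node $u$ of $\Gamma$ gives two sites $(u,\alpha)$, for $\alpha\in\{\pm1\}$.
- Each edge $e=uw$, with $u$ in the lower layer, gives four sites $(e,\alpha,\beta)$. Both nodes of $(e,\alpha,\beta)$ are joined to both nodes of $(u,\alpha)$ and to both nodes of $(w,\beta)$.
- The sites $(e,\alpha,\beta)$ with $\alpha\beta=x_e$ are *marked*, and so is $(t,+1)$. The twins of each marked site are joined by an edge.

Let $s_\alpha$ be a fixed node of the site $(s,\alpha)$.

**Lemma 7.** *The Laplacian spectrum of $G_x$ does not depend on $x$. There is an ordered orthonormal eigenbasis in which each entry depends on at most one label.*

*Proof.* Twin edges contribute nothing to the Laplacian on vectors that are constant on every site. This invariant subspace therefore has a fixed eigenbasis with fixed eigenvalues.

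Its orthogonal complement is spanned by the vectors $(e_a-e_{a'})/\sqrt2$, one for each site $\{a,a'\}$. Each is an eigenvector. Its eigenvalue is the number of neighbors of $a$ outside the site, plus $2$ if the site is marked.

For the sites $(u,\alpha)$ this value is fixed. The four sites of an edge $e$ always give the eigenvalues $4,4,6,6$, and $x_e$ determines which vector has which value. Reserve for $e$ two columns with eigenvalue $4$ and two with eigenvalue $6$. ∎

**Lemma 8.** *There is a rational $\theta\ge(20\gamma)^{-3h}$, independent of $x$, such that*
$$(\mathbf P^{4h})_{s_+s_+}-(\mathbf P^{4h})_{s_-s_-}=(-1)^{h+1}\,\theta\,S(x).$$

*Proof.* Negating all the signs $\alpha,\beta$ preserves edges and degrees outside the sites $(t,\pm1)$. So closed walks that avoid these two sites contribute equally to both return probabilities.

The sites $(t,\pm1)$ are at distance $2h$ from $s_\alpha$. A closed $4h$-walk that visits one of them consists of a shortest path out and a shortest path back. Fix a node of $(t,\beta)$. Let $\Phi(\alpha,\beta)$ be the sum, over shortest paths from $s_\alpha$ to that node, of the product of the reciprocal degrees of the interior nodes. The walks through the site $(t,\beta)$ contribute
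$$\frac{2\,\Phi(\alpha,\beta)^2}{4\gamma_0\,d_\beta},\qquad\text{where } d_+=4\gamma_h+1,\quad d_-=4\gamma_h .$$

A shortest path is specified by a path $e_1,\dots,e_h$ in $\Gamma$, signs $\alpha=\alpha_0,\alpha_1,\dots,\alpha_h=\beta$, and a twin at each interior site. Sum first over the twins. An interior site $(u,\alpha_i)$ in layer $i$ contributes $1/(2\gamma_i)$. The site $(e_i,\alpha_{i-1},\alpha_i)$ contributes $2/5$ if it is marked and $2/4$ otherwise, which in both cases equals
$$\frac{9-x_{e_i}\alpha_{i-1}\alpha_i}{20}.$$

Expand the product of these $h$ factors and sum over $\alpha_1,\dots,\alpha_{h-1}$. A term survives only if every interior sign occurs an even number of times. This leaves the term that takes $9$ from every factor and the term that takes $9$ from none. With $C=20^{-h}\prod_{i=1}^{h-1}\gamma_i^{-1}$, we obtain
$$\Phi(\alpha,\beta)=C\big(9^hb+(-1)^h\alpha\beta\,S(x)\big).$$

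Therefore $\Phi(+,\beta)^2-\Phi(-,\beta)^2=4C^29^hb\,(-1)^h\beta\,S(x)$. Summing the contributions over $\beta$ proves the identity with
$$\theta=\frac{C^2\,9^h\,b}{2\gamma_0\gamma_h(4\gamma_h+1)}\ge(20\gamma)^{-(2h+1)}\ge(20\gamma)^{-3h}.\qquad∎$$

*Proof of Theorem 2.* Given $M_1,\dots,M_\ell$, let $\Gamma$ have $\ell+1$ layers, each a copy of $[N]$. Join $u$ in layer $i-1$ to $w$ in layer $i$ by two parallel edges, labeled $1$ and $2M_i(u,w)-1$. Let $s$ and $t$ be the nodes numbered $1$ in the end layers. The two labels sum to $2M_i(u,w)$, so
$$S(x)=2^\ell(M_1\cdots M_\ell)_{11}.$$
Here $h=\ell$ and $\gamma\le4N$. Thus $4h\le k$ and $\theta\ge(80N)^{-3\ell}\ge n^{-\ell/2}$.

The graph $G_x$ has $O(N^2\ell)=o(n)$ nodes, and we pad it with a disjoint path. By Lemma 7, every digit of its adjacency and Laplacian tokens depends on at most one input bit, for every $q$.

Apply Lemma 5(a), subtract the two outputs named in Lemma 8, and divide by $(-1)^{h+1}\theta$. Since $p\ge\ell\log n$, the result differs from the integer $S(x)$ by at most
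$$2\cdot2^{-p}/\theta\le2n^{-\ell/2}<1/2.$$
Rounding solves $\mathrm{Count}(N,\ell)$ in depth $O(L)$.

For bounded degree, replace the edges between consecutive copies of $[N]$ by binary trees of depth $\log(2N)$. Create a middle layer of nodes $(u,w,c)$ with $u,w\in[N]$ and $c\in\{0,1\}$. Each lower node $u$ is the root of a tree with leaves $(u,\cdot,\cdot)$. Each upper node $w$ is the root of a tree with leaves $(\cdot,w,\cdot)$. In the $i$-th stage, label the lower edge at $(u,w,1)$ by $2M_i(u,w)-1$, and label all other edges by $1$.

The value of $S(x)$ and the bound on the number of nodes are unchanged. Now $\gamma\le4$, so $G_x$ has maximum degree at most $16$. Also $h=2\ell\log(2N)\le(\ell\log n)/40$. Hence $\theta\ge80^{-3h}\ge2^{-19h}\ge n^{-\ell/2}$, and $4h\le k$ when $\ell\le k/\log n$. The same decoding applies.

Finally, let $k,p=n^{\Omega(1)}$. We may take $\ell=N^{\Omega(1)}$, so a constant-depth transformer gives $\mathsf{TC}^0$ circuits for $\#\mathsf L$. Conversely, entries of powers of integer matrices are differences of two $\#\mathsf L$ functions [3]. If these have $\mathsf{TC}^0$ circuits, we can recover the graph and power the integer matrix $n!\,\mathbf P$ in constant depth. Lemma 5(b) then gives the transformer. ∎

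### A.4 Proof of Theorem 3

By Lemma 5(b), it suffices to construct circuits. Recovering $\mathbf P$ and multiplying along balanced trees gives all its powers up to $k$ exactly, in depth $O(\log k)$. It remains to achieve depth $O(\log p)$.

Put $\eta=1/(12n(k+1))$. Let $T=2^h$ be the least power of two with $T\ge nk/\eta$, and put $\xi=\eta/(4nT)$. Both $T$ and $1/\xi$ are polynomially bounded integers, and $h=O(\log n)$.

**Step 1: A lazy walk with known powers.** The matrix $W=I-\mathbf L/n$ is symmetric and stochastic. From $v$, its walk moves with probability $d_v/n\ge1/n$, and a move goes to a uniform neighbor. Its position after the $i$-th move therefore has law $\mathbf P^i(v,\cdot)$. By Markov's inequality, it makes $k$ moves within $T$ steps with probability at least $1-\eta$.

For $0\le j\le h$, evaluate
$$W^{2^j}=\sum_i(1-\lambda_i/n)^{2^j}\mathbf u_i\mathbf u_i^\top$$
on the rounded tokens. This takes constant depth. Since $0\le\lambda_i\le n$, all scalar factors have absolute value at most $1$, both before and after rounding. The entrywise error is thus at most $n(T+2)2^{-q_0}$.

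Choose $q_0=O(\log n)$ to make this at most $\xi/3$, and add $\xi/2$ to every entry. We obtain positive tables $w_j$ with
$$W^{2^j}(x,y)<w_j(x,y)\le W^{2^j}(x,y)+\xi .$$

**Step 2: Sampling by bisection.** Set $X_0=v$, and draw $X_T$ with probabilities proportional to $w_h(v,\cdot)$. Process the dyadic intervals $[a,b]\subseteq[0,T]$ of length $2^j\ge2$ from longest to shortest. For each, draw the midpoint state $X_{(a+b)/2}=y$ with probability proportional to
$$w_{j-1}(X_a,y)\,w_{j-1}(y,X_b).$$
Each of these $T$ draws inverts a cumulative distribution at its own seed, uniform on $\{\xi,2\xi,\dots,1\}$. Discretizing the seed changes a draw by at most $n\xi$ in total variation.

With exact tables and exact draws, the Markov property shows that this procedure samples the lazy walk. To bound the error, condition on endpoints $x,x'$ with $\zeta=W^{2^j}(x,x')>0$. The exact midpoint weights sum to $\zeta$. Our weights dominate them, with total excess at most $2\xi+n\xi^2\le3\xi$, because powers of $W$ are doubly stochastic. So the two normalized laws are within $3\xi/\zeta$ in total variation.

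Under the exact walk, $x'$ has conditional probability $\zeta$ given $x$. The expected error of a midpoint draw is therefore at most $3n\xi+n\xi$. The draw of $X_T$ has error at most $2n\xi$. Coupling the draws in order shows that the sampled trajectory is within $4nT\xi=\eta$ of the exact law.

**Step 3: Evaluation in depth $O(\log\log n)$.** Fix the seeds and a time $\tau<T$. Consider the nested dyadic intervals
$$[0,T]=I_h\supset I_{h-1}\supset\dots\supset I_0=[\tau,\tau+1].$$
For $1\le j\le h$, define a map $f_{\tau,j}$ on pairs of nodes. Given $(x,x')$, it draws the midpoint state $y$ of $I_j$ as if the endpoint states were $x,x'$, using the seed of $I_j$. It returns $(x,y)$ if $I_{j-1}$ is the left half, and $(y,x')$ otherwise.

The full tables of all these maps are computed in parallel, in constant depth, from the $w_j$. By construction,
$$(X_\tau,X_{\tau+1})=f_{\tau,1}\circ\dots\circ f_{\tau,h}\,(X_0,X_T).$$
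Composing two tables takes constant depth. Balanced composition therefore gives every $X_\tau$ in depth $O(\log h)=O(\log\log n)$.

Prefix sums of $\mathbf 1[X_\tau\ne X_{\tau+1}]$ then locate the first $k$ moves in constant depth. If a move is missing, we output $v$. The output for move $i$ has law within $2\eta$ of $\mathbf P^i(v,\cdot)$.

**Step 4: Fixing the seeds.** For every starting node, run $Q$ independent copies. Let $\widetilde P_i(v,y)$ be the fraction of copies whose $i$-th output is $y$. By Hoeffding's inequality, for a fixed input, each entry deviates from its mean by more than $\eta$ with probability at most $2e^{-2Q\eta^2}$.

There are $2^{O(n^2\log n)}$ valid inputs and $kn^2$ entries. As in Adleman's argument [1], a union bound gives a polynomial $Q$ and a single choice of seeds for which
$$|\widetilde P_i(v,y)-\mathbf P^i(v,y)|\le3\eta$$
for all valid inputs, all $i\le k$ and all $v,y$. We hardwire these seeds and set $\widetilde P_0=I$.

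**Step 5: Error reduction.** Let $\Sigma$ be the $(k+1)\times(k+1)$ nilpotent shift matrix, and define
$$\mathcal B=I-\Sigma\otimes\mathbf P,\qquad \mathcal C_0=\sum_{i=0}^k\Sigma^i\otimes\widetilde P_i .$$
The inverse $\mathcal B^{-1}=\sum_{i=0}^k\Sigma^i\otimes\mathbf P^i$ contains all the required probabilities, and $\mathcal B$ is known exactly. In the maximum absolute row-sum norm, $\|\mathcal B\|\le2$ and $\|\mathcal B^{-1}\|\le k+1$. Moreover,
$$\|I-\mathcal C_0\mathcal B\|\le\|\mathcal B^{-1}-\mathcal C_0\|\,\|\mathcal B\|\le6n(k+1)\eta=\tfrac12 .$$

Iterate $\mathcal C_{j+1}=(2I-\mathcal C_j\mathcal B)\,\mathcal C_j$. Then $I-\mathcal C_{j+1}\mathcal B=(I-\mathcal C_j\mathcal B)^2$, so
$$\|\mathcal B^{-1}-\mathcal C_j\|\le(k+1)\,2^{-2^j}.$$
After $j=\lceil\log(p+1+\log(k+1))\rceil=O(\log p)$ rounds, the error is at most $2^{-p-1}$. We round the required entries to $p+1$ binary places.

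The matrices $\mathcal C_0$ and $\mathcal B$ have the common denominator $Q\cdot n!$, and $\mathcal C_j$ is a polynomial of degree less than $2^{j+1}$ in them. All numbers therefore have polynomial length, and each round takes constant depth. The total depth is $O(\log\log n+\log p)=O(\log p)$. ∎

### A.5 Proof of Corollary 4

The upper bound is Theorem 3. For the lower bound we may assume that $\min\{k,p\}$ exceeds a large constant. Apply Theorem 2 with
$$\ell=\lfloor\min\{k/4,\ p/\log n,\ N\}\rfloor.$$
Since $p/\log n\ge\sqrt p$, and $k,p$ are polynomially bounded in $N$, we have $\log\ell=\Omega(\log\min\{k,p\})$. Lemma 6 gives $L=\Omega(\log\ell)$. ∎
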